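\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the CUSUM limit theorem for strong mixing processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CUSUM process of the sample autocovariances of a strong mixing sequence, once standardized, has a squared length that converges to a sum of squared independent Brownian bridges. Azizzadeh and Rezakhah (2012) deduced this from Herrndorf's functional central limit theorem. We prove it under the same assumptions without quoting any limit theorem for sums of random variables. A single telescoping estimate is applied to the partial sums, to their complex exponentials, and to a bounded function of their running maximum. The first two applications give asymptotic normality, and the third controls the paths. No big and small blocks, truncation of the summands, martingales or ergodic theorem are needed.
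\end{abstract}

\noindent MSC: Primary 60F17, 62M10; Secondary 62G10, 62G20.\\
Key words and phrases: change point, strong mixing, functional central limit theorem, CUSUM test, Brownian bridge.

\section{Introduction}

Cumulative sums have been used to detect change points since Page (1954). Tests of this kind for second order structure include those of Incl\'an and Tiao (1994) for the variance, and of Lee et al.\ (2003) and Berkes et al.\ (2009) for the autocovariances of a linear process. Azizzadeh and Rezakhah (2012) replaced linearity by a condition on the strong mixing coefficients
\begin{equation}\label{alpha}
\alpha_X(j)=\sup_n\ \sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t;t<n),\ B\in\sigma(X_t;t>n+j)\big\}.
\end{equation}
Their main theorem gives the limit law of the CUSUM process when there is no change. Its difficulty lies in the functional central limit theorem for mixing sequences, which they quote from Herrndorf (1985).

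There are three main approaches to that theorem. The first separates big blocks by small ones, truncates the summands, and controls the paths by an inequality of Ottaviani type; see Ibragimov (1962), Oodaira and Yoshihara (1972) and, without stationarity, Herrndorf (1984, 1985). The second approximates the sums by a martingale; see Doukhan et al.\ (1994), Rio (2000) and Gordin and Peligrad (2011). The last of these gives a short derivation for strictly stationary sequences, with Rio's maximal inequality and the martingale invariance principle as inputs. The third, due to Dedecker and Rio (2000), is the closest to ours. It combines the Lindeberg method and the ergodic theorem with a maximal inequality in the style of Garsia (1965), which yields uniform integrability of the normalized squared maxima. Several of these works allow weaker moment and mixing conditions than those considered here.

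In this article both halves of the argument are reduced to one estimate, Lemma~2: an adapted process that moves no faster than the partial sums is almost uncorrelated with a summand lying $\log n$ steps ahead. The main saving comes from applying it to a \emph{bounded} Lipschitz function of the running maximum. This bounds the probability of a large maximum by a first moment of the final sum, which the central limit theorem then evaluates. No moment bound for the maximum of the sums is required, and neither is strict stationarity.

The ingredients have earlier sources. Lemma~1 is the inequality of Davydov (1968), proved by the method of Rio (1993). Telescoping inside a covariance and matching the increments of the variance belong to the Lindeberg method of Rio (1997); see also Neumann (2013). Summation by parts against a function of the running maximum is used by Dedecker and Rio (2000) and in the pathwise Doob inequalities of Acciaio et al.\ (2013). For martingales, tightness was derived from finite-dimensional convergence by Brown (1971) and Loynes (1976). Our contribution is the combination of these ideas into one short argument.

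Section 2 contains the theorem, its proof and its consequence for the test statistic. Section 3 lists what the proof uses.

\section{Main results}

Let $\{X_t:t\ge1\}$ be a zero-mean stationary process with autocovariances $\gamma(h)=EX_tX_{t+h}$. Stationarity in the wide sense is enough. Fix an integer $L\ge0$ and put
\[
\hat\gamma_n(h)=\frac1n\sum_{t=1}^{n-h}X_tX_{t+h},\qquad
\hat\gamma_n=(\hat\gamma_n(0),\dots,\hat\gamma_n(L))^T,
\]
where empty sums are zero and $\hat\gamma_0=0$. Bartlett's matrix $C=[c_{hk}]_{h,k=0}^L$ and the CUSUM process are
\begin{equation}\label{def}
c_{hk}=\lim_{n\to\infty}n\Cov(\hat\gamma_n(h),\hat\gamma_n(k)),\qquad
g_n^*(t)=\frac{[nt]}{\sqrt n}\,C^{-1/2}(\hat\gamma_{[nt]}-\hat\gamma_n),\quad 0\le t\le1 .
\end{equation}
As in Azizzadeh and Rezakhah (2012), the definition of $g_n^*$ presupposes that $C$ exists and is nonsingular. We write $\Rightarrow$ for convergence in distribution. For processes it refers to the Skorokhod space $D[0,1]$ of real or vector valued paths.

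\medskip
\noindent\textbf{Theorem 1} (Azizzadeh and Rezakhah, 2012): \emph{Suppose that, for some $\delta>0$,}
\begin{itemize}
\item[(i)] $\sup_t E|X_t|^{4+2\delta}<\infty$,
\item[(ii)] $\sum_{k\ge1}\alpha_X(k)^{\delta/(2+\delta)}<\infty$.
\end{itemize}
\emph{Then, as processes in $t\in[0,1]$,
\begin{equation}\label{main}
g_n^*(t)^Tg_n^*(t)\ \Rightarrow\ \sum_{j=0}^L\big(W_j^0(t)\big)^2\qquad(n\to\infty),
\end{equation}
where $W_0^0,\dots,W_L^0$ are independent Brownian bridges.}

\medskip
We first fix notation and prove four lemmas under these assumptions. Put $p=2+\delta$. For every integer $k$, let $Y_k\in\mathbb R^{L+1}$ have $h$-th coordinate $X_{k-h}X_k-\gamma(h)$ if $k>h$, and $0$ otherwise ($0\le h\le L$). These vectors are centered, and they are bounded in $L^p$ by (i) and the Cauchy--Schwarz inequality. Let $\F_k=\sigma(Y_j;j\le k)$, $\G_k=\sigma(Y_j;j\ge k)$ and, for $l\ge1$,
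\[
\alpha(l)=\sup_k\ \sup_{A\in\F_k,\ B\in\G_{k+l}}|P(A\cap B)-P(A)P(B)|,\qquad
\theta(l)=\alpha(l)^{1-2/p}.
\]
By \eqref{alpha}, $\alpha(l)\le\alpha_X(l-L-2)$ for $l>L+2$. Since $1-2/p=\delta/(2+\delta)$ and $\theta$ is nonincreasing, (ii) gives
\begin{equation}\label{theta}
\sum_{l\ge1}\theta(l)<\infty,\qquad l\,\theta(l)\le2\sum_{j\ge l/2}\theta(j)\to0 .
\end{equation}

\noindent\textbf{Lemma 1}: \emph{Let $U$ be complex and $\F_k$-measurable, and let $V$ be real and $\G_{k+l}$-measurable. If $U\in L^a$ and $V\in L^b$, where $(a,b)$ is $(p,p)$ or $(\infty,p/2)$, then}
\[
|EUV-EU\,EV|\le\frac{8p}{p-2}\,\theta(l)\,\|U\|_a\|V\|_b .
\]

\noindent\textbf{Proof of Lemma 1:} Normalize, and split $U$ into four nonnegative parts and $V$ into two. At the cost of the factor $8$ we may thus assume that $U,V\ge0$ and $\|U\|_a,\|V\|_b\le1$. Then
\[
\Cov(U,V)=\int_0^\infty\!\!\int_0^\infty\Cov(1_{U>x},1_{V>y})\,dx\,dy,
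\]
and the integrand has modulus at most $\min\{\alpha(l),P(U>x),P(V>y)\}$. By Markov's inequality, this minimum exceeds $u>0$ only if $u<\alpha(l)$, $x\le u^{-1/a}$ and $y\le u^{-1/b}$. Its integral is therefore at most $\int_0^{\alpha(l)}u^{-2/p}\,du=p\,\theta(l)/(p-2)$. $\Box$

\medskip
The other lemmas concern real weighted sums. Let $w_{n,k}\in\mathbb R^{L+1}$ be nonrandom vectors, bounded uniformly in $n$ and $k$. Suppressing the dependence on $n$, write
\[
\xi_k=n^{-1/2}w_{n,k}^TY_k,\qquad Z_k=\xi_1+\dots+\xi_k,\qquad m=1+[\log n],
\]
with $\xi_k=Z_k=0$ for $k\le0$. Thus $E\xi_k=0$ and $\|\xi_k\|_p=O(n^{-1/2})$. All $O$ and $o$ terms refer to $n\to\infty$ and are uniform in $1\le k\le n$.

\medskip
\noindent\textbf{Lemma 2}: \emph{For each $n$, let $H_j$, $j\le n$, be complex $\F_j$-measurable variables such that $|H_j-H_{j-1}|\le|\xi_j|$. Then}
\[
E(H_{k-m}\,\xi_k)=o(1/n).
\]

\noindent\textbf{Proof of Lemma 2:} For $j\le0$ the $H_j$ equal one constant. Since $E\xi_k=0$, Lemma~1 and \eqref{theta} give
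\[
E(H_{k-m}\,\xi_k)=\sum_{j=1}^{k-m}E\big((H_j-H_{j-1})\xi_k\big)
=O\Big(\frac1n\sum_{l\ge m}\theta(l)\Big)=o(1/n).\qquad\Box
\]

\noindent\textbf{Lemma 3}: \emph{If $EZ_n^2\to\sigma^2\in[0,\infty)$, then $Z_n\Rightarrow N(0,\sigma^2)$.}

\medskip
\noindent\textbf{Proof of Lemma 3:} Put $e_k=\exp(iZ_k)$, $\phi_k=Ee_k$ and $v_k=EZ_k^2$. The weights may be multiplied by any real number, so it suffices to show that $\phi_n\to e^{-\sigma^2/2}$. By Lemma~1,
\[
d_k:=v_k-v_{k-1}=E\xi_k^2+2\sum_{j<k}E\xi_j\xi_k=O(1/n).
\]
In particular the $v_k$ are uniformly bounded. For a given $k$ let
\[
A=Z_k-Z_{k-m},\qquad Q=A^2-(A-\xi_k)^2=\xi_k(2A-\xi_k),\qquad B=\sum_{k-2m<j\le k}|\xi_j|.
\]
With $r=\min(p,3)$ we have $|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^r$. Expanding both exponentials in $e_k-e_{k-1}=e_{k-m}(e^{iA}-e^{i(A-\xi_k)})$ gives
\begin{equation}\label{taylor}
e_k-e_{k-1}=i\,e_{k-m}\,\xi_k-\tfrac12\,e_{k-2m}\,Q+R,\qquad |R|\le3B^r .
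\end{equation}
Here the two Taylor remainders contribute at most $2B^r$, and replacing $e_{k-m}$ by $e_{k-2m}$ in the quadratic term costs at most $\frac12\min(2,B)B^2\le B^r$.

We take expectations in \eqref{taylor}. Since $r>2$, we have $EB^r=O(m^rn^{-r/2})=o(1/n)$. The linear term has mean $o(1/n)$ by Lemma~2 with $H_j=e_j$. Next, $Q$ is $\G_{k-m}$-measurable and $\|Q\|_{p/2}=O(m/n)$, so Lemma~1 and \eqref{theta} give
\[
E(e_{k-2m}Q)-\phi_{k-2m}EQ=O(m\,\theta(m)/n)=o(1/n).
\]
Also $Q=Z_k^2-Z_{k-1}^2-2Z_{k-m}\xi_k$, so $EQ=d_k+o(1/n)$ by Lemma~2 with $H_j=Z_j$. Finally $|\phi_{k-2m}-\phi_{k-1}|\le EB=o(1)$. As $d_k=O(1/n)$, these estimates yield
\[
\phi_k=\phi_{k-1}\big(1-\tfrac12d_k\big)+o(1/n)=\phi_{k-1}e^{-d_k/2}+o(1/n).
\]
Multiply by $e^{v_k/2}$ and sum over $1\le k\le n$ to obtain $e^{v_n/2}\phi_n=1+o(1)$. $\Box$

\medskip
\noindent\textbf{Lemma 4}: \emph{If $EZ_n^2\to\sigma^2\in[0,\infty)$, then for every $\eps>0$}
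\[
\limsup_{n\to\infty}P\Big(\max_{k\le n}|Z_k|\ge3\eps\Big)\le6\sigma^4/\eps^4 .
\]

\noindent\textbf{Proof of Lemma 4:} Let
\[
M_k=\max_{j\le k}Z_j,\qquad H_k=\min\{(M_k-2\eps)^+,\eps\},\qquad J=\sum_{k=1}^nH_{k-1}\xi_k .
\]
Then $H_0=0$ and $0\le H_k-H_{k-1}\le|\xi_k|$. Moreover $H_k>H_{k-1}$ forces $Z_k=M_k>2\eps$. Summation by parts therefore gives
\[
2\eps H_n\le\sum_{k=1}^nZ_k(H_k-H_{k-1})=H_nZ_n-J,
\]
and hence
\begin{equation}\label{path}
\eps^2\,1_{M_n\ge3\eps}\le\eps H_n\le H_n(Z_n-\eps)-J\le\eps(Z_n-\eps)^+-J .
\end{equation}
The increments of $H$ are nonnegative and add up to at most $\eps$, so
\[
\Big|J-\sum_{k=1}^nH_{k-m}\xi_k\Big|\le\max_{j\le n}|\xi_j|\,\sum_{k=1}^n(H_{k-1}-H_{k-m})
\le m\eps\Big(\sum_{j=1}^n|\xi_j|^p\Big)^{1/p}.
\]
The right side has mean $O(m\,n^{1/p-1/2})=o(1)$. Thus $EJ\to0$ by Lemma~2. The $Z_n$ are bounded in $L^2$ and converge in law to $G\sim N(0,\sigma^2)$ by Lemma~3, so $E(Z_n-\eps)^+\to E(G-\eps)^+$. Taking expectations in \eqref{path},
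\[
\limsup_{n\to\infty}P(M_n\ge3\eps)\le\eps^{-1}E(G-\eps)^+\le\eps^{-4}EG^4=3\sigma^4/\eps^4 .
\]
Add the same bound for the weights $-w_{n,k}$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem 1:} Let
\[
S_k=C^{-1/2}(Y_1+\dots+Y_k)=k\,C^{-1/2}(\hat\gamma_k-E\hat\gamma_k),\qquad W_n(t)=S_{[nt]}/\sqrt n .
\]
We show that $W_n\Rightarrow W$, a standard Brownian motion in $\mathbb R^{L+1}$.

By \eqref{def}, $E(S_nS_n^T)/n\to I$. For $j\le k\le n$, at most $l$ pairs of summands in $S_j(S_k-S_j)^T$ are at distance $l$. By Lemma~1 and \eqref{theta}, the mean of this matrix is $O(\sum_{l\le n}l\,\theta(l))=o(n)$. Hence
\[
E\big(W_n(s)W_n(t)^T\big)\to\min(s,t)\,I .
\]
Any finite combination $\sum_j\lambda_j^TW_n(t_j)$ equals $Z_n$ for the weights $w_{n,k}=C^{-1/2}\sum_j\lambda_j1_{k\le nt_j}$. By Lemma~3 and the Cram\'er--Wold device, the finite-dimensional distributions of $W_n$ converge to those of $W$.

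For a path $x$ and an integer $N\ge1$ put $\pi_Nx(t)=x([Nt]/N)$, and let $\|x\|$ be the supremum of its absolute values over times and coordinates. On the interval $[(j-1)/N,j/N)$, the $h$-th coordinate of $W_n-\pi_NW_n$ is $Z_{[nt]}$, if we take $w_{n,k}$ to be the $h$-th column of $C^{-1/2}$ for $(j-1)/N<k/n\le j/N$ and zero otherwise. For these weights $\sigma^2=1/N$. Applying Lemma~4 to each interval and each coordinate,
\begin{equation}\label{grid}
\limsup_{n\to\infty}P\big(\|W_n-\pi_NW_n\|>3\eps\big)\le\frac{6(L+1)}{N\eps^4}.
\end{equation}
Let $f$ be bounded and Lipschitz for the Skorokhod metric, and hence also for the larger uniform metric. By \eqref{grid}, $\limsup_n|Ef(W_n)-Ef(\pi_NW_n)|\to0$ as $N\to\infty$. For fixed $N$, finite-dimensional convergence gives $Ef(\pi_NW_n)\to Ef(\pi_NW)$. Since $W$ is continuous, $Ef(\pi_NW)\to Ef(W)$ as $N\to\infty$. Thus $Ef(W_n)\to Ef(W)$, which proves $W_n\Rightarrow W$.

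Finally, $kE\hat\gamma_k(h)=(k-h)^+\gamma(h)=k\gamma(h)+O(1)$, so that
\begin{equation}\label{bridge}
g_n^*(t)=W_n(t)-\frac{[nt]}nW_n(1)+O(n^{-1/2})=W_n(t)-tW_n(1)+o_P(1)
\end{equation}
uniformly in $t$. The map that sends $x$ to the squared Euclidean length of $x(t)-tx(1)$, as a function of $t$, is continuous at every continuous path. The coordinates of $W(t)-tW(1)$ are independent Brownian bridges, so \eqref{main} follows from the continuous mapping theorem. $\Box$

\subsection{CUSUM test statistic}

The test of Azizzadeh and Rezakhah (2012) rejects the hypothesis of constant autocovariances for large values of
\[
T_n=\max_{L\le k<n}g_n^*(k/n)^Tg_n^*(k/n).
\]

\noindent\textbf{Corollary 1}: \emph{Under the assumptions of Theorem 1,
\[
T_n\Rightarrow\sup_{0\le t\le1}\sum_{j=0}^L\big(W_j^0(t)\big)^2 .
\]
The limit is unchanged if $C$ is replaced in $T_n$ by an estimator $\hat C$ that converges to $C$ in probability.}

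\medskip
\noindent\textbf{Proof:} We have $g_n^*(1)=0$, and by \eqref{bridge} $g_n^*(k/n)\to0$ in probability for each $k<L$. So $T_n=\sup_tg_n^*(t)^Tg_n^*(t)+o_P(1)$, and the supremum is a continuous functional on $D[0,1]$. Using $\hat C$ inserts the matrix $C^{1/2}\hat C^{-1}C^{1/2}=I+o_P(1)$ in the quadratic form, which multiplies $T_n$ by $1+o_P(1)$. $\Box$

\section{Conclusion}

Theorem 1 has been proved in functional form, jointly in all lags, for every $\delta>0$ and under its original moment and mixing conditions. Mixing enters only through Lemma~1 and \eqref{theta}. Lemma~2 then gives normality by one Taylor expansion, and control of the paths by one summation by parts. Apart from elementary inequalities and basic properties of Brownian motion, the only facts taken for granted are general ones about weak convergence: L\'evy's continuity theorem, the Cram\'er--Wold device, the portmanteau, Slutsky and continuous mapping theorems, and convergence of means under an $L^2$ bound. The construction of a particular estimator $\hat C$ and the finite sample behavior of the test are separate questions, which we have not revisited.

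\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Acciaio, B., Beiglb\"ock, M., Penkner, F., Schachermayer, W. and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.} 23, 1494--1505.
\item Azizzadeh, F. and Rezakhah, S. (2012). The CUSUM test for detecting structural changes in strong mixing processes. arXiv:1203.0097.
\item Berkes, I., Gombay, E. and Horv\'ath, L. (2009). Testing for changes in the covariance structure of linear processes. \emph{J. Statist. Plann. Inference} 139, 2044--2063.
\item Brown, B. M. (1971). Martingale central limit theorems. \emph{Ann. Math. Statist.} 42, 59--66.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.
\item Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 1--34.
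\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\item Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. \emph{J. Math. Mech.} 14, 381--382.
\item Gordin, M. and Peligrad, M. (2011). On the functional central limit theorem via martingale approximation. \emph{Bernoulli} 17, 424--440.
\item Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. \emph{Ann. Probab.} 12, 141--153.
\item Herrndorf, N. (1985). A functional central limit theorem for strongly mixing sequences of random variables. \emph{Z. Wahrsch. Verw. Gebiete} 69, 541--550.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\item Incl\'an, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89, 913--923.
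\item Lee, S., Ha, J., Na, O. and Na, S. (2003). The cusum test for parameter change in time series models. \emph{Scand. J. Statist.} 30, 781--796.
\item Loynes, R. M. (1976). A criterion for tightness for a sequence of martingales. \emph{Ann. Probab.} 4, 859--862.
\item Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. \emph{ESAIM Probab. Stat.} 17, 120--134.
\item Oodaira, H. and Yoshihara, K. (1972). Functional central limit theorems for strictly stationary processes satisfying the strong mixing condition. \emph{Kodai Math. Sem. Rep.} 24, 259--269.
\item Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.
\item Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.
\item Rio, E. (1997). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.} 1, 35--61.
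\item Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, Berlin.
\end{list}

\end{document}
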